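# Near-Optimal Uniform Recovery of On-Grid Scenes in Slow Time Coded MIMO Radar with Balanced Random Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**—Slow time phase codes let all $N_T$ transmitters of a MIMO radar radiate together, but leave only $N_RN_P$ measurements per range bin, from $N_R$ receivers and $N_P$ pulses. We ask whether every angle-Doppler scene with nearly $N_RN_P$ targets can be recovered. For the usual filled virtual array the answer is no: whatever the code, some $N_R+N_P$ cells of the full grid are linearly dependent. We show that the answer is yes, up to logarithmic factors, for random phase codes on randomly placed antennas with $N_T\ge N_R$. We assume that targets lie on the grid, and that $N_T$, $N_R$, $N_P$ and the number of virtual elements per angle bin exceed a power of the logarithm of the problem size. One convex program then recovers all scenes with $N_P\min(N_T,N_R)/\mathrm{polylog}$ targets from noiseless data. It also estimates the echo from each direction stably under noise and on-grid jamming. If the pulse repetition frequency exceeds the Doppler bandwidth by a logarithmic factor, the sensing matrix has the restricted isometry property of the same order.

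## I. INTRODUCTION

A MIMO radar with $N_T$ transmitters and $N_R$ receivers has a virtual array of $N_TN_R$ elements, provided that the transmitted signals can be separated [1]. Slow time coding aims at this separation with one common pulse, whose phase varies across antennas and pulses [2]. The phases may be Doppler ramps, possibly dithered [3], or independent random variables, as in slow time code division multiple access (ST-CDMA) [4].

For a given range bin, the angle-Doppler scene $x$ must be found from

$$y=Ax+\mathbf n,$$

where $y$ has $N_RN_P$ entries and the size of $x$ grows with the virtual array. Sugavanam, Ertin, Anitori and van Rossum [5] observed that $y$ is a code-dependent projection of the virtual array data. Appealing to [6], they stated that any fixed scene with on the order of $N_RN_P/\log^2$ targets can be recovered. However, [6] requires independent measurements, and all receivers share one code. Lemma 1 below shows that this scaling fails on their array for every code. The question remains whether some slow time coded radar attains it.

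The guarantees known for MIMO radar either restrict the scene or allow far fewer targets than measurements. For random fast time waveforms on uniform arrays, the number of targets grows with $N_R$ when the support is random [7], or is balanced across angle classes and has random phases [8]. Dorsch and Rauhut [8] proved that, in this delay-Doppler-angle model, the order of the restricted isometry property (RIP) is limited by the number of samples at a single receiver. Separated off-grid targets are treated in [9].

Random arrays were studied for random scenes in [10], and for a fixed stationary scene in [11], [12]. The uniform guarantee of [11] rests on coherence, so the number of virtual elements is quadratic in the number of targets. Jamming of a random array is analyzed in [13]. RIP of nearly linear order is known for the related problems of channel separation at one receiver [14] and block diagonal sensing with independent entries in each block [15].

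In this paper, we show that ST-CDMA on random arrays attains the scaling sought in [5], simultaneously for all on-grid scenes. Let $N_\theta$ be the number of angle bins and put $L=\log(3N_\theta N_TN_RN_P)$. We assume

$$\min\{N_T,\ N_R,\ N_P,\ N_TN_R/N_\theta\}\ge C_0L^4 \tag{1}$$

for a large constant $C_0$. The angular resolution may therefore be within a polylogarithmic factor of that of a filled virtual array. Our guarantees cover every scene with

$$s\le c\,\frac{N_P\min(N_T,N_R)}{L^8} \tag{2}$$

targets. Theorem 1 gives the RIP when the pulse repetition frequency (PRF) exceeds the Doppler bandwidth by a factor of order $L$. Theorem 2 gives exact noiseless recovery on the full Doppler band, and also treats noise and jammers.

If the grid has more than $N_RN_P$ cells, no method recovers all scenes with more than $N_RN_P/2$ targets. Hence (2) is optimal up to logarithmic factors when $N_T\ge N_R$. We know of no earlier stable guarantee, valid for all supports, that grows with the product of receivers and pulses. We do not determine the optimal order when $N_T$ is much smaller than $N_R$.

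The proof splits the scene into a few heavily loaded angles and a remainder, in the spirit of [16]. The receive array resolves the heavy angles. The code preserves the energy of the remainder, by the chaos bound of Krahmer, Mendelson and Rauhut [17] and a matrix form of the covering argument of [18]. The main new step, Lemma 3, shows that the two parts do not interfere, whichever angles are heavy. It combines matrix concentration with a level set decomposition of the kind used by Bourgain [19] and by Haviv and Regev [20].

## II. SYSTEM MODEL

We use the model of [5] for one range bin after pulse compression, but leave the antenna positions free. Write $e(t)=\exp(j2\pi t)$. The angle bins are $\theta_u=2u/N_\theta\in[-1,1)$, where $u$ runs over $N_\theta$ consecutive integers. Transmitter $i$ and receiver $r$ are located at $\tau_iN_\theta\lambda/2$ and $\rho_rN_\theta\lambda/2$, where $\lambda$ is the wavelength. The array of [5] has

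$$N_\theta=N_TN_R,\qquad \tau_i=i/N_T,\qquad \rho_r=r/N_\theta . \tag{3}$$

The scene occupies $N_D\le N_P$ consecutive Doppler bins $m$. Thus $N_P/N_D$ is the ratio of PRF to Doppler bandwidth. On pulse $p$, transmitter $i$ applies the phase factor $\xi_p(i)$. The normalized noiseless measurements are

$$(Ax)(r,p)=\frac1{\sqrt{N_TN_RN_P}}\sum_{u,m}x(u,m)\sum_{i}\xi_p(i)\,e\Big(u(\tau_i+\rho_r)+\frac{pm}{N_P}\Big).$$

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. Rows of a matrix, such as $x_u$, are treated as column vectors. The $\ell_1$ distance from $x$ to the $s$-sparse scenes is $\Delta_s(x)$. The map $A$ has the RIP of order $s$ with constant $\delta$ if all $s$-sparse $x$ satisfy

$$(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2. \tag{4}$$

Let $B$ and $T$ be the matrices whose columns are the unit steering vectors

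$$b_u=N_R^{-1/2}\big(e(u\rho_r)\big)_r,\qquad t_u=N_T^{-1/2}\big(e(u\tau_i)\big)_i .$$

Let $F$ be the $N_P\times N_D$ isometry with entries $N_P^{-1/2}e(pm/N_P)$. The gain of pulse $p$ in direction $u$ is $g_p(u)=t_u^T\xi_p$. The echo from that direction is $G_ux_u$, where $G_u=\mathrm{diag}_p(g_p(u))F$. If $Gx$ is the $N_\theta\times N_P$ matrix with these echoes as rows, then

$$Ax=B\,(Gx).$$

Next, we express the same data as projections of the virtual array, following [5]. Put

$$Z(f)=\sum_uf(u)\,b_ut_u^T,\qquad f_p(u)=(Fx_u)(p),\qquad V_x=\bigoplus_pZ(f_p).$$

Here $Z(f_p)$ is the virtual array snapshot on pulse $p$, and $\sum_p\|f_p\|^2=\|x\|^2$. Column $p$ of $Ax$ is $Z(f_p)\xi_p$. Stacking the code into one vector $\xi$ gives $\mathrm{vec}(Ax)=V_x\xi$.

Except in Lemma 1, the $\tau_i$ and $\rho_r$ are uniform on $[0,1]$, the $\xi_p(i)$ are uniform on the unit circle, and all these variables are independent.

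## III. RECOVERY GUARANTEES

We first show why the array has to change.

**Lemma 1:** The following statements hold for every code.

(i) For the array (3) with $N_T\ge2$ and $N_D=N_P$, there is a set $S$ of $N_R+N_P$ cells, independent of the code, that supports a nonzero $x$ with $Ax=0$.

(ii) Suppose the receivers are equally spaced, with any spacing and any transmit array. Let $\kappa=\lfloor N_P/N_D\rfloor+1$. If $N_\theta\ge11\kappa^{3/2}N_R$, then $A$ does not have the RIP of order $N_P+1$ with constant $1/2$.

*Proof:* (i) The $N_R$ angles $u$ divisible by $N_T$ share one matrix $G_u$, and their vectors $b_u$ form a basis. Take any other angle $u'$ and expand $b_{u'}$ in this basis. Placing the coefficients at those $N_R$ angles, in one Doppler bin, gives a scene whose data lie in $b_{u'}\otimes\mathbb C^{N_P}$. The $N_P$ cells at angle $u'$ also give data in this space. Thus $N_P+1$ independent scenes map into a space of dimension $N_P$.

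(ii) We may take $\rho_r=r\rho_1$ for $0\le r<N_R$. Some $\kappa$ of the points $u\rho_1 \bmod 1$ lie in an arc of length $\kappa/N_\theta$. Their steering vectors are within $2\pi\kappa N_R/N_\theta$ of one of them, say $b$. Since $\kappa N_D>N_P$, these angles carry a nonzero $(N_P+1)$-sparse $x$ with $\sum_uG_ux_u=0$. Hence

$$\|Ax\|=\Big\|\sum_u(b_u-b)(G_ux_u)^T\Big\|\le2\pi\kappa^{3/2}\frac{N_R}{N_\theta}\|Gx\|\le\frac{2\pi}{11}\|Gx\|.$$

The RIP, applied to each angle separately, would give $\|Gx\|^2\le\frac32\|x\|^2$. Then $\|Ax\|^2<\frac12\|x\|^2$, a contradiction. ∎

In case (i), a decoder recovers at most one point on each line parallel to the null vector. By Fubini's theorem, almost every fixed scene on $S$ is missed with probability one under a random code. This rules out the noiseless case of [5, Lemma 5] when $\min(N_R,N_P)\gg L^2$. Part (ii) shows that, on a fine angle grid, logarithmic oversampling does not rescue a uniform receive array.

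We now turn to random arrays. Fix a small $\epsilon>0$ and set

$$k=\Big\lfloor \frac{c_\epsilon\min(N_T,N_R)}{L^4}\Big\rfloor,\qquad q=\frac{c_\epsilon N_P}{L^4}. \tag{5}$$

The constant $c_\epsilon\le\epsilon^4$ is chosen sufficiently small. We then assume (1) with $C_0$ sufficiently large in terms of $\epsilon$, so that in particular $k,q\ge1$. The letter $C$ denotes absolute constants, and "with high probability" means with probability at least $1-Ce^{-L}$. We use five standard facts.

**(F1)** Sample $N$ orthonormal unimodular functions at $n\ge C\epsilon^{-2}k\log^4N$ independent points. The normalized sampling matrix has the RIP of order $k$ with constant $\epsilon$, with probability at least $1-N^{-\log^3N}$ [21, Thm. 12.31].

**(F2)** Let $X_i$ be independent centered matrices with dimensions at most $e^{CL}$ and $\|X_i\|_{op}\le R$. Suppose $\sum\mathbb EX_iX_i^*$ and $\sum\mathbb EX_i^*X_i$ have operator norm at most $\Sigma^2$. Then $\|\sum X_i\|_{op}\le C(\Sigma\sqrt L+RL)$, both in expectation and with high probability. For a Rademacher series the term $RL$ can be omitted [22, Thms. 4.1.1 and 6.1.1].

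**(F3)** A convex $a$-Lipschitz function of independent random signs exceeds its mean by more than $Ca\sqrt t$ with probability at most $e^{-t}$ [23, Thm. 6.10].

**(F4)** Let $\xi$ have independent centered entries of variance one that are subgaussian with an absolute constant. Let $\mathcal V$ be a set of matrices with $\|V\|\le2$ and $\|V\|_{op}\le d$. Let $\mathcal N(t)$ be its covering number in operator norm, and suppose $\gamma=\int_0^d\sqrt{\log\mathcal N(t)}\,dt\le1$. By [17, Thm. 3.1 and (2.1)], for $0<t\le1$,

$$P\Big(\sup_{V\in\mathcal V}\big|\|V\xi\|^2-\|V\|^2\big|\ge C(\gamma+d)+t\Big)\le2\exp\Big(-\frac{t^2}{Cd^2}\Big).$$

**(F5)** Let $Y$ have $N_R$ rows and lie in the convex hull of matrices whose rows have norm at most $a$. For every $n$, some average of $n$ of these matrices is within $Ca\sqrt{L/n}$ of $Y$ in every row. This is Maurey's argument. Under independent sampling each row has mean error at most $a/\sqrt n$, and the bounded differences inequality and a union bound finish the proof.

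Define $K_r=N_R^{-1/2}\,T\,\mathrm{diag}_u(e(u\rho_r))$, so that row $r$ of $Z(f)$ is $K_rf$. Put $\alpha=\|T\|_{op}^2/N_R=\|K_r\|_{op}^2$.

**Lemma 2:** With high probability, $B$ and $T$ have the RIP of order $k$ with constant $\epsilon$, and $\alpha\le\epsilon^2/L^3$. For every $T$ satisfying this bound on $\alpha$, with high probability over the receivers,

$$\big|\|Z(f)\|-\|f\|\big|\le C\epsilon\|f\|\quad\text{for all }f. \tag{6}$$

*Proof:* The RIP follows from (F1), applied to $e^L$ integer frequencies that include the angle indices.

The matrix $T^*T$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm $N_\theta/N_T$. By (F2), $\|T\|_{op}^2\le C(1+LN_\theta/N_T)$. Condition (1) then gives the bound on $\alpha$.

Given $T$, the matrices $K_r^*K_r$ are independent, positive semidefinite and of norm $\alpha$. The mean of their sum is the diagonal part of $T^*T$, which is $I$. So (F2) gives $\|\sum_rK_r^*K_r-I\|_{op}\le C\sqrt{\alpha L}$, which implies (6). ∎

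We take $\epsilon$ small enough that (6) gives $\|Z(f)\|\le2\|f\|$. Call a weight vector $\pi$ *spread* if $0\le\pi_u\le1/k$ and $\sum_u\pi_u\le1$. Then $k\pi$ is a convex combination of indicators of sets of size at most $k$. The RIP therefore implies

$$\Big\|\sum_u\pi_ub_ub_u^*\Big\|_{op}\le\frac4k,\qquad\Big\|\sum_u\pi_ut_ut_u^*\Big\|_{op}\le\frac4k\qquad\text{for all spread }\pi. \tag{7}$$

Let $\Pi_U$ be the orthogonal projection onto the span of $\{b_u:u\in U\}$. The next lemma says that nulling any $k$ directions at the receiver removes almost no virtual array energy from the other directions. It does not require $f$ to be sparse.

**Lemma 3:** With high probability, for every $U$ with $|U|\le k$ and every $f$ vanishing on $U$,

$$\|\Pi_UZ(f)\|\le C\epsilon\|f\|. \tag{8}$$

*Proof:* Fix $T$ with $\alpha\le\epsilon^2/L^3$. Let $\mathcal H$ be the set of $N_\theta\times N_T$ matrices $H$ with $\|H\|\le1$ and at most $k$ nonzero rows. By duality and the RIP of $B$, it suffices to show $\Omega\le C\epsilon$, where

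$$\Omega=\sup\Big|\sum_r\langle K_rf,(BH)_r\rangle\Big|.$$

The supremum is over $H\in\mathcal H$ and over $\|f\|\le1$ with $f$ vanishing on the row support of $H$.

*Step 1: symmetrization.* For a fixed pair $(f,H)$ the summands are independent. Each has mean $N_R^{-1}\sum_uf(u)\langle t_u,H_u\rangle=0$, and their total variance is at most $\alpha\,\mathbb E\|BH\|^2\le\alpha$. By Chebyshev's inequality, an independent copy of the sum is at most $\sqrt{2\alpha}$ in modulus with probability at least $1/2$. Symmetrization with independent signs $\sigma_r$ thus gives

$$P(\Omega>2t+\sqrt{2\alpha})\le4P\Big(\sup_{H\in\mathcal H}\|S(BH)\|>t\Big),\qquad S(Y)=\sum_r\sigma_rK_r^*Y_r. \tag{9}$$

Fix receivers for which $B$ has the RIP and (6) holds. Then $\|BH\|\le2$ on $\mathcal H$. Moreover, for all real $\sigma_r$,

$$\|S(Y)\|\le2\Big(\sum_r\sigma_r^2\|Y_r\|^2\Big)^{1/2}. \tag{10}$$

From now on only the signs are random.

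*Step 2: level sets.* Put $\beta=\sqrt{k/N_R}\le\epsilon^2/L^2$ and $h_\ell=2^{-\ell}\beta$. Let $J$ be the least integer with $4^J\ge4k$. Then $J\le CL$ and $h_J^2\le1/N_R$. Take $H\in\mathcal H$ and $Y=BH$. Since $\sum_u\|H_u\|\le\sqrt k$, all rows of $Y$ have norm at most $h_0$.

We claim that for $1\le\ell<J$ there is a set $E_\ell$ with

$$\{r:\|Y_r\|>h_\ell\}\subseteq E_\ell\subseteq\{r:\|Y_r\|>h_\ell/16\}, \tag{11}$$

taken from a family of at most $\exp(C4^\ell L^2)$ sets that does not depend on $H$.

By the Johnson–Lindenstrauss lemma, some complex linear map $\Gamma$ into $\mathbb C^{\lceil CL\rceil}$ preserves the norms of all rows of $H$ and $Y$ within a factor $2$. Fix a $1/2$-net of the unit sphere of that space, with at most $e^{CL}$ points. Its convex hull contains the ball of radius $1/2$. Hence the matrix $\sum_ub_u(\Gamma H_u)^T$, whose rows are $\Gamma Y_r$, lies in the convex hull of the matrices $4\sqrt k\,b_uz^T$ with $z$ in the net.

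There are at most $e^{CL}$ such matrices, and their rows have norm $4\beta$. By (F5), an average $\tilde Y$ of $\lceil C4^\ell L\rceil$ of them satisfies $\|\tilde Y_r-\Gamma Y_r\|\le h_\ell/8$ for all $r$. The set $E_\ell=\{r:\|\tilde Y_r\|>h_\ell/4\}$ satisfies (11). Counting the possible averages proves the claim.

Let $E_J$ contain all receivers, and put $I_\ell=E_\ell\setminus\bigcup_{i<\ell}E_i$. These sets partition the receivers, and there are at most $\exp(C4^\ell L^2)$ possibilities for $I_\ell$. By (11),

$$\|Y_r\|\le2h_\ell\ \text{ on }I_\ell,\qquad\sum_{\ell=1}^J|I_\ell|h_\ell^2\le256\|Y\|^2+1\le1025. \tag{12}$$

*Step 3: few angles per level.* The matrix $Y$ lies in the convex hull of the matrices $\sqrt k\,b_uz^T$ with $\|z\|\le1$. Apply (F5) with $n=\lceil C\epsilon^{-2}4^\ell L\rceil$. This gives an approximation within $\epsilon h_\ell$ in every row, of the form $MD$ with

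$$M=\sqrt{k/n}\,[b_{u_1},\dots,b_{u_n}],\qquad\|D\|\le1.$$

The rows of $M$ have norm $\beta$. Let $M'$ be $M$ with the rows outside $I_\ell$ set to zero, and put $W^{(\ell)}=M'D$. By (12),

$$\Big\|Y-\sum_\ell W^{(\ell)}\Big\|\le C\epsilon, \tag{13}$$

and $W^{(\ell)}$ belongs to the class

$$\mathcal W=\{W=M'D:\ \|D\|\le1,\ \|W\|\le100,\ \max_r\|W_r\|\le3h_\ell\}.$$

This class is determined by $\ell$, $I_\ell$ and $u_1,\dots,u_n$. At level $\ell$ there are at most $\exp(C\epsilon^{-2}4^\ell L^2)$ classes.

*Step 4: concentration on a class.* Let $\Phi(\sigma)=\sup_{W\in\mathcal W}\|S(W)\|$. The matrix $Q=M'(I+M'^*M')^{-1/2}$ is a contraction whose rows have norm at most $\beta$. Every $W=M'D$ in $\mathcal W$ equals $Q\tilde D$, where $\tilde D=(I+M'^*M')^{1/2}D$ and $\|\tilde D\|^2=\|D\|^2+\|W\|^2\le C$. Therefore

$$\Phi(\sigma)\le C\Big\|\sum_r\sigma_r\,Q_r^T\otimes K_r^*\Big\|_{op}.$$

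The two variance matrices of this series satisfy

$$\sum_r\|Q_r\|^2K_r^*K_r\preceq4\beta^2I,\qquad\sum_r\bar Q_rQ_r^T\otimes K_rK_r^*\preceq\alpha\,Q^*Q\otimes I\preceq\alpha I.$$

Its dimensions are at most $e^{CL}$, since $n\le CN_R$. So (F2) gives $\mathbb E\Phi\le C\sqrt{L(\alpha+\beta^2)}\le C\epsilon/L$.

The function $\Phi$ is convex, and by (10) it is $6h_\ell$-Lipschitz. Apply (F3) with $t=C\epsilon^{-2}4^\ell L^2$, and take a union bound over classes and levels. With high probability, every class satisfies

$$\Phi\le C\epsilon/L+C\beta L/\epsilon\le C\epsilon/L.$$

Summing over the $J\le CL$ levels and using (10) and (13), we get $\|S(BH)\|\le C\epsilon$ for all $H\in\mathcal H$. Inequality (9) completes the proof. ∎

Next, we consider the action of the code on scenes in which no angle is heavily loaded. Let

$$\mathcal X=\Big\{x:\ \|x\|\le1,\ \ \|x\|_1\le\sqrt{kq},\ \ \max_u\|x_u\|_1\le\sqrt{q/k}\Big\}.$$

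**Lemma 4:** Let $q$ be as in (5), and let $k\le e^L$ be any positive integer. Let $b_u\in\mathbb C^{N_R}$ and $t_u\in\mathbb C^{N_T}$ be fixed vectors of norm at most one, indexed by at most $N_\theta$ angles. Suppose they satisfy (7) and $\|Z(f)\|\le2\|f\|$ for all $f$. If $\xi$ is as in (F4), then with probability at least $1-2e^{-2kL}$,

$$\big|\|V_x\xi\|-\|V_x\|\big|\le\epsilon\quad\text{for all }x\in\mathcal X.$$

*Proof:* We have $\|V_x\|\le2\|x\|$. Put $a=\sqrt{kq/N_P}$. For $x\in\mathcal X$ the weights $\pi_u=\|x_u\|_1/\sqrt{kq}$ are spread, and $|f_p(u)|\le a\pi_u$. The Cauchy–Schwarz inequality and (7) give

$$\|V_x\|_{op}\le d:=\frac{4a}{k}=\frac{4\sqrt{c_\epsilon}}{L^2\sqrt k}.$$

Split the entries of $x$ into real and imaginary parts. This writes $x=\mathbb EX$, where $X$ is either zero or has a single nonzero entry, which lies in $2\sqrt{kq}\,\{\pm1,\pm j\}$. That entry is at angle $u$ with probability at most $\pi_u$. In that case each block of $V_X$ is $2a\,b_ut_u^T$ times a phase.

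Thus $\|V_X\|_{op}\le2a$. By (7), both $\mathbb EV_XV_X^*$ and $\mathbb EV_X^*V_X$ have norm at most $16a^2/k$. For $n$ independent copies of $X$, (F2) gives

$$\mathbb E\Big\|V_x-\frac1n\sum_{i=1}^nV_{X_i}\Big\|_{op}\le Ca\Big(\sqrt{\frac L{kn}}+\frac Ln\Big).$$

There are at most $e^{CnL}$ possible averages. Hence the covering numbers of $\{V_x:x\in\mathcal X\}$ satisfy

$$\log\mathcal N(t)\le CL^2\Big(\frac{a^2}{kt^2}+\frac at\Big),\qquad0<t\le d.$$

Volume comparison also gives $\log\mathcal N(t)\le2N_\theta N_P\log(1+4/t)$. We use the volume bound below $de^{-L}$ and the first bound above it. Since $d\ge e^{-L}$, this yields

$$\gamma\le C\Big(d+\frac{aL^2}{\sqrt k}+L\sqrt{ad}\Big)\le C\frac{aL^2}{\sqrt k}=C\sqrt{c_\epsilon}.$$

Apply (F4) with $t=\epsilon^2/2$. For small $c_\epsilon$, the squared norms differ by at most $\epsilon^2$, except with probability $2\exp(-\epsilon^4kL^4/(Cc_\epsilon))\le2e^{-2kL}$. ∎

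To combine these estimates, we define a norm on $N_\theta\times N_P$ echo matrices:

$$\|w\|_*=\min\Big\{\|x\|_1+\sqrt q\sum_u\|v_u\|:\ w=Gx+v\Big\}. \tag{14}$$

The minimization separates over angles, so $\|w\|_*=\sum_u\|w_u\|_{*,u}$ for the corresponding row norms. Sums of sparse and row-sparse matrices were used for regression in [24].

**Lemma 5:** With high probability, for all $u$, $z$ and $w$,

$$\big|\|G_uz\|-\|z\|\big|\le\epsilon\max\big(\|z\|,\ \|z\|_1/\sqrt q\big), \tag{15}$$

$$\big|\|Bw\|-\|w\|\big|\le C\epsilon\|w\|+\frac{4\|w\|_*}{\sqrt{kq}}. \tag{16}$$

*Proof:* Fix arrays satisfying Lemmas 2 and 3. For a fixed $u$, the gains $g_p(u)$ are independent over $p$, centered, of variance one, and subgaussian with an absolute constant. Apply Lemma 4 with one angle, $k=1$, steering vectors equal to first coordinate vectors, and these gains as the first code entries. Then $\|V_z\xi\|=\|G_uz\|$ and $\|V_z\|=\|z\|$. Homogeneity and a union bound over $u$ give (15).

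Now apply Lemma 4 to the vectors $(b_u,t_u)$, and to $(\Pi_Ub_u,t_u)$ for each $U$ with $|U|\le k$. There are at most $e^{kL}$ such sets, so all these conclusions hold together with high probability.

Let $w=Gx+v\neq0$ attain the minimum in (14), and put $\mu=\|w\|_*/\sqrt{kq}$. Let $U$ contain the $k$ angles with the largest $\|w_u\|_{*,u}$, or all angles if $N_\theta<k$. Outside $U$ we have $\|w_u\|_{*,u}\le\|w\|_*/k$. Write

$$w=w_U+Gx'+v',$$

where $w_U$ is the restriction of $w$ to $U$, and $x',v'$ are the restrictions of $x,v$ to its complement.

The weights $\|v'_u\|/(\mu\sqrt k)$ are spread. Hence $\|v'\|\le\mu$, and (7) gives

$$\|Bv'\|^2\le\Big\|\sum_u\|v'_u\|\,b_ub_u^*\Big\|_{op}\sum_u\|v'_u\|\le4\mu^2.$$

Put $\Lambda=(\|w_U\|^2+\|x'\|^2)^{1/2}$ and $\nu=\Lambda+\mu$. Then $x'/\nu\in\mathcal X$, and the vectors $f_p$ of $x'$ vanish on $U$. Lemma 4, combined with (6) and with (8), gives

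$$\big|\|Ax'\|-\|x'\|\big|\le C\epsilon\nu,\qquad\|\Pi_UAx'\|\le C\epsilon\nu.$$

In the decomposition

$$Bw=Bw_U+(I-\Pi_U)Ax'+\Pi_UAx'+Bv',$$

the first two terms are orthogonal. Their norms are within $C\epsilon\nu$ of $\|w_U\|$ and $\|x'\|$ respectively, the first by the RIP of $B$. It follows that

$$\big|\|Bw\|-\Lambda\big|\le C\epsilon\nu+2\mu.$$

Also $\sum_u\|x'_u\|_1^2\le q\mu^2$. So (15) gives $\big|\|Gx'\|-\|x'\|\big|\le\epsilon\nu$, and therefore

$$\big|\|w\|-\Lambda\big|\le\epsilon\nu+\mu.$$

For small $\epsilon$, this implies $\nu\le2\|w\|+4\mu$. Adding the last two displays proves (16). ∎

We can now state the recovery guarantees.

**Theorem 1:** For every $\delta\in(0,1/2]$ there are $c,C_0>0$, depending only on $\delta$, with the following property. Suppose (1) and (2) hold. Then, with probability at least $1-Ce^{-L}$ over the arrays and the code:

(i) Inequality (4) holds for every $s$-sparse scene with at most $cN_P/L^4$ targets in each angle bin.

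(ii) If also $N_P\ge C_0N_DL$, then (4) holds for every $s$-sparse scene.

*Proof:* For $s$-sparse $x$ we have $\|Gx\|_*\le\|x\|_1\le\sqrt s\|x\|$. Choose $c\le c_\epsilon$ so small that (2) implies $s\le\epsilon^2kq$. Then (16) gives

$$\big|\|Ax\|-\|Gx\|\big|\le C\epsilon(\|Gx\|+\|x\|).$$

It suffices to show $\big|\|G_ux_u\|-\|x_u\|\big|\le\epsilon\|x_u\|$ for every $u$, and to take $\epsilon$ a small multiple of $\delta$. In case (i) this follows from (15).

In case (ii), write $G_u^*G_u-I=F^*\mathrm{diag}_p(|g_p(u)|^2-1)F$. This matrix depends only on the Fourier coefficients of the sequence $|g_p(u)|^2-1$ at the frequencies $|m|<N_D$. We may therefore replace the sequence by its orthogonal projection onto those frequencies.

Each entry of the projection is a weighted sum of independent centered subexponential variables. The largest absolute weight and the sum of squared weights are both at most $2N_D/N_P$. By Bernstein's inequality, the entry exceeds $\epsilon$ in modulus with probability at most $2\exp(-\epsilon^2N_P/(CN_D))$. A union bound over $u$ and $p$ gives $\|G_u^*G_u-I\|_{op}\le\epsilon$ for all $u$, with high probability. ∎

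Apply part (ii) at order $2s$ with $\delta=1/2$. By [21, Thm. 6.12], for every scene $x$ and all noise with $\|\mathbf n\|\le\eta$, any minimizer $\hat x$ of $\|x'\|_1$ subject to $\|Ax'-y\|\le\eta$ satisfies

$$\|\hat x-x\|\le C\eta+C\Delta_s(x)/\sqrt s.$$

On the full band $N_D=N_P$, the singular values of $G_u$ are the gains $|g_p(u)|$, which can be close to zero. A scene at one angle can then concentrate its return on a faded pulse. For this reason the last theorem measures error on the echoes. It also allows jammers, modeled by a matrix $v$ whose nonzero rows are arbitrary waveforms from unknown grid directions. These waveforms may depend on the code and the scene.

**Theorem 2:** There are absolute constants $c,c_1,C_0>0$ with the following property. Suppose (1) and (2) hold, let $N_D\le N_P$ be arbitrary, and put $q=c_1N_P/L^4$. With probability at least $1-Ce^{-L}$, the following holds for every scene $x$, every $v$ with at most $c\min(N_T,N_R)/L^4$ nonzero rows, and every $\|\mathbf n\|\le\eta$.

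Let $w=Gx+v$ and $y=Bw+\mathbf n$. If $(\hat x,\hat v)$ solves

$$\min_{x',v'}\ \|x'\|_1+\sqrt q\sum_u\|v'_u\|\quad\text{subject to}\quad\|B(Gx'+v')-y\|\le\eta, \tag{17}$$

then $\hat w=G\hat x+\hat v$ satisfies

$$\|\hat w-w\|\le8\eta+\Delta_s(x)/\sqrt s. \tag{18}$$

In particular, if $x$ is $s$-sparse and $\eta=0$, then $x_u=G_u^\dagger\hat w_u$ at every unjammed angle. Without jammers, the whole scene is recovered exactly.

*Proof:* Fix $\epsilon\le1/2$ such that the factor $C\epsilon$ in (16) is at most $1/2$, and put $c_1=c_\epsilon$. Let $x^0$ be a best $s$-term approximation of $x$, and put $w^0=Gx^0+v$. Then $\|w-w^0\|_*\le\Delta_s(x)$.

Set $s_u=q$ at jammed angles. At the other angles, let $s_u$ be the number of nonzero entries of $x^0_u$. For small $c$ we have $\sum_us_u\le kq/384^2$. Let $h=\hat w-w$. We claim that, for each $u$,

$$\|w^0_u+h_u\|_{*,u}\ge\|w^0_u\|_{*,u}+\tfrac12\|h_u\|_{*,u}-12\sqrt{s_u}\,\|h_u\|. \tag{19}$$

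If $s_u\ge q/64$, this follows from the triangle inequality and $\|h_u\|_{*,u}\le\sqrt q\|h_u\|$.

Otherwise $u$ is unjammed. Write an optimal representation as $w^0_u+h_u=G_u(x^0_u+z)+z'$. Then $h_u=G_uz+z'$, so

$$\omega:=\|z\|_1+\sqrt q\|z'\|\ge\|h_u\|_{*,u}.$$

By (15), $\|z\|\le2\|G_uz\|+\|z\|_1/\sqrt q\le2\|h_u\|+2\omega/\sqrt q$. Since $x^0_u$ is $s_u$-sparse,

$$\|w^0_u+h_u\|_{*,u}\ge\|x^0_u\|_1+\omega-2\sqrt{s_u}\|z\|\ge\|w^0_u\|_{*,u}+\frac\omega2-4\sqrt{s_u}\|h_u\|.$$

This proves (19).

Program (17) minimizes $\|\cdot\|_*$ over a set of echo matrices that contains $w$. Thus $\|w+h\|_*\le\|w\|_*$, and so $\|w^0+h\|_*\le\|w^0\|_*+2\Delta_s(x)$. Summing (19) and applying the Cauchy–Schwarz inequality gives

$$\|h\|_*\le\frac{\sqrt{kq}}{16}\|h\|+4\Delta_s(x).$$

Since $\|Bh\|\le2\eta$, inequality (16) yields

$$\frac12\|h\|\le2\eta+\frac14\|h\|+\frac{16\Delta_s(x)}{\sqrt{kq}}.$$

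For small $c$ we have $\sqrt{kq}\ge64\sqrt s$, and (18) follows. Finally, all gains $g_p(u)$ are almost surely nonzero, so every $G_u$ is injective. ∎

## IV. CONCLUSION

We studied how many targets a slow time coded MIMO radar can recover when their grid positions and amplitudes are arbitrary. On the filled virtual array, no code avoids ambiguities among $N_R+N_P$ cells. On random arrays satisfying (1), a single ST-CDMA code recovers all scenes with on the order of $N_P\min(N_T,N_R)/L^8$ targets. For $N_T\ge N_R$, this matches the number of measurements up to logarithmic factors. The powers of $L$ have not been optimized, and the results describe scaling in large systems. The optimal order for $N_T\ll N_R$ and the extension to off-grid targets are not settled here.
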